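# BOUNDED BASES AND THE CONTINUOUS CHOICE OF MAXIMAL POINTS IN HILBERT AND REFLEXIVE $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a nontrivial closed, convex, pointed cone in a Hilbert space or in $L^p(\mu)$, $1<p<\infty$. We prove that a maximal point of a nonempty closed bounded convex set can be chosen as a continuous function of the set, for the Hausdorff distance, if and only if $K$ has a bounded base. In that case the chosen point can be taken strictly maximal. For every other cone, including the nonnegative orthant of $\ell^2$, the failure is both local and uniform. No nonempty open family of sets admits a continuous choice of maximal points. On the closed convex subsets of the unit ball, no continuous choice of feasible points stays within a fixed distance smaller than $1$ from the maximal points; in Hilbert space the constant $1$ is sharp. The characterization also holds in superreflexive spaces with an unconditional basis. The obstruction is a covering theorem for a compact subset of the Hilbert cube, proved by means of complex K-theory.

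**Key words.** vector optimization, maximality, strict maximality, base for a cone, continuous selection, K-theory

**AMS subject classifications.** 90C29, 46N10, 54C65, 55N15

## 1. Introduction

A basic question in the stability theory of vector optimization is whether a solution can be made to depend continuously on the data. In $\mathbb R^n$ the answer for compact convex sets is classical. One maximizes a strictly concave increasing function, in the manner of Nash's bargaining solution [18]; see also [13]. In infinite dimensions, stability has mostly been studied through the lower semicontinuity of the maximal frontier. The strictly maximal points of Bednarczuk and Song [5] provide sufficient conditions for it [4, 17]. The frontier is not convex, however, so these results do not lead to continuous selections through Michael's theorem.

Casini and Miglierina [6] related strict maximality to the geometry of the ordering cone. They showed that a supporting functional which generates a bounded base yields a strictly maximal point. They also showed that such bases correspond to the functionals strongly exposing the vertex of the cone. Daniilidis, De Bernardi, and Miglierina [7] proved that, when the cone has a bounded base, every maximal point of a weakly compact convex set is strictly maximal. For the orthant of $\ell^2$, which has no bounded base, they constructed an isolated maximal point at which the Arrow–Barankin–Blackwell theorem fails. The examples in these papers show that particular maximal points behave badly. They leave open the possibility of a continuous rule that simply avoids such points.

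Our first aim is to decide when such a rule exists. In Hilbert spaces, in $L^p(\mu)$ with $1<p<\infty$, and in superreflexive spaces with an unconditional basis, we prove that a maximal point can be chosen continuously on the nonempty closed bounded convex sets if and only if the cone has a bounded base (Theorem 6.1). The rule is allowed to select any maximal point, whether or not it is proper or strict. Thus, in these spaces, the geometric condition studied in [6] is necessary for every continuous method of solving convex vector problems. Sufficiency holds in all Banach spaces. It is the easier half, and its proof follows the pattern of the parametric variational principles of Georgiev [12] and of Deville and Procházka [8].

Our second aim is to show that, in the same spaces, nothing is recovered by asking for less. If the cone has no bounded base, every rule that selects maximal points has a dense set of discontinuities. Moreover, every continuous rule that selects feasible points misses the maximal frontier of some closed convex subset of the unit ball by almost $1$. In Hilbert space this means that no continuous rule has a better worst-case error than the Chebyshev center, which ignores the order altogether (Corollary 6.2).

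Topological obstructions to selections over infinite-dimensional parameter spaces go back to Dixmier and Douady [9]; see also Uspenskij [19]. Ours is a compact set that admits no open cover whose overlaps split into few clusters at every scale. We build it from the periodicity map of Adams [1], following an idea of Kahn [11]. K-theory was used to solve a problem in dimension theory by Dranishnikov [10]. To our knowledge, the covering theorem and its application to maximal points are new.

Section 2 fixes the notation. Section 3 treats cones with a bounded base. Section 4 contains the covering theorem and is the only section that uses algebraic topology. In section 5 we construct the families of convex sets without continuous choices. Section 6 gives the characterization and some examples.

## 2. Notations and preliminaries

Throughout, $X$ is a real Banach space with closed unit ball $B_X$ and unit sphere $S_X$, and $K\neq\{0\}$ is a closed, convex, pointed cone in $X$. The function $d_K(v)=d(v,K)$ is sublinear and $1$-Lipschitz. The cone $K$ has a *bounded base* exactly when there is $\varphi\in X^*$ such that
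$$\varphi(k)\ge\|k\|\qquad\text{for all }k\in K. \tag{2.1}$$
Equivalent conditions can be found in [6, section 3].

We denote by $\mathcal C(X)$ the space of nonempty closed bounded convex subsets of $X$, with the Hausdorff distance $d_H$. A *selection* of a map $\Gamma:T\to\mathcal C(X)$ is a map $x:T\to X$ with $x(t)\in\Gamma(t)$ for all $t$. If $T$ is metric and $\Gamma$ is continuous, Michael's theorem [16] gives a continuous selection through any prescribed point of the graph of $\Gamma$. For $x\in C$ and $\delta>0$ we put
$$V(C,x,\delta)=\{y\in C: d_K(y-x)<\delta\}.$$

**Definition 2.1.** A point $x\in C$ is *maximal* if $(x+K)\cap C=\{x\}$. It is *strictly maximal* if $\operatorname{diam}V(C,x,\delta)\to0$ as $\delta\to0$. The corresponding sets are denoted by $\operatorname{Max}(C,K)$ and $\operatorname{StMax}(C,K)$.

Clearly $\operatorname{StMax}(C,K)\subseteq\operatorname{Max}(C,K)$. The next lemma is known (compare [6, Remark 3.6]).

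**Lemma 2.2.** *If $X$ is reflexive and $K$ has no bounded base, then $K\cap S_X$ contains a weakly null sequence.*

*Proof.* Let $W\subseteq K$ be the weak closure of $K\cap S_X$. If $0$ were outside the closed convex hull of $W$, separation would give (2.1). Hence $0$ belongs to this hull, and it is an extreme point of it because $K$ is pointed. By Milman's theorem $0\in W$. The Eberlein–Šmulian theorem gives the sequence. $\square$

Let $(k_n)$ be a normalized unconditional basic sequence with closed span $Y$. For $a\in\ell^\infty$, let $T_a$ be the operator on $Y$ with $T_ak_n=a_nk_n$. We fix $U\geq 1$ such that $\|T_a\|\le U\|a\|_\infty$ for all $a$. For $f\in Y^*$ and $I\subseteq\mathbb N$ we write
$$af=f\circ T_a,\qquad f_I=\mathbf 1_If .$$

**Definition 2.3.** The sequence $(k_n)$ has an *upper estimate* if there are $p>1$ and $L\ge1$ such that $\|y_1+\dots+y_m\|\le Lm^{1/p}$ whenever $y_1,\dots,y_m\in B_Y$ have disjoint supports.

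In a superreflexive space every normalized unconditional basic sequence has an upper estimate [14, Vol. II, section 1.f].

**Lemma 2.4.** *Suppose that $(k_n)$ has an upper estimate. Let $f\in B_{Y^*}$ and $\theta>0$. If $I_1,\dots,I_m$ are disjoint and $\|f_{I_i}\|>\theta$ for every $i$, then $m\le(UL/\theta)^{p/(p-1)}$.*

*Proof.* There are $y_i$ supported in $I_i$ with $\|y_i\|\le U$ and $f(y_i)>\theta$. Therefore $m\theta\le f(\sum y_i)\le ULm^{1/p}$. $\square$

Finally, $Q=\{t\in\ell^2: 0\le t_n\le 1/n\text{ for all }n\}$ is the Hilbert cube. It is compact and convex, and every compact metric space embeds in it.

## 3. Cones with bounded base

In this section $X$ is an arbitrary Banach space.

**Theorem 3.1.** *If $K$ has a bounded base, there is a continuous map $s:\mathcal C(X)\to X$ such that $s(C)\in\operatorname{StMax}(C,K)$ for every $C$.*

*Proof.* Let $\varphi$ satisfy (2.1) and put $c=1+\|\varphi\|$. Then
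$$\|v\|\le\varphi(v)+c\,d_K(v)\qquad\text{for all }v\in X. \tag{3.1}$$
Let $\delta_n=4^{-n}$, and let $s_0$ be a continuous selection of the identity map of $\mathcal C(X)$. We construct continuous maps $s_n$ such that
$$s_{n+1}(C)\in V(C,s_n(C),\delta_n),\qquad \varphi(s_{n+1}(C))>\sup\varphi\big(V(C,s_n(C),\delta_n/2)\big)-\delta_n. \tag{3.2}$$

Suppose that $s_n$ is given, and fix $C_0$. Choose $y_0\in V(C_0,s_n(C_0),\delta_n)$ at which $\varphi$ is within $\delta_n/2$ of its supremum over that set. Let $y(\cdot)$ be a continuous selection of the identity with $y(C_0)=y_0$. For $C$ close to $C_0$, each point of $V(C,s_n(C),\delta_n/2)$ lies within $2d_H(C,C_0)$ of a point of $V(C_0,s_n(C_0),\delta_n)$. Hence $y(C)$ satisfies both requirements in (3.2) on a neighborhood of $C_0$. These requirements are convex, so a locally finite partition of unity produces $s_{n+1}$.

Now fix $C$, write $s_n=s_n(C)$, and put $W_n=V(C,s_n,2\delta_n)$. If $y\in W_n$, then $s_n+(y-s_n)/4\in V(C,s_n,\delta_n/2)$. By (3.1) and (3.2),
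$$\|y-s_n\|\le4\varphi(s_{n+1}-s_n)+(4+2c)\delta_n .$$
The sequence $(\varphi(s_n))$ is bounded and satisfies $\varphi(s_{n+1}-s_n)\ge-c\delta_n$, so it converges. Thus $\operatorname{diam}W_n\to0$.

For $i\ge n$ we have $d_K(s_i-s_n)\le\frac43\delta_n$, and so $s_i\in W_n$. Therefore $(s_n)$ converges to a point $s(C)\in C$, and
$$d_K(s(C)-s_n(C))\le\tfrac43\delta_n. \tag{3.3}$$
It follows that $V(C,s(C),\delta_n/2)\subseteq W_n$. Hence $s(C)$ is strictly maximal.

To prove continuity, let $C_i\to C$ and choose $y_i\in C$ with $\|y_i-s(C_i)\|\to0$. For each fixed $n$, inequality (3.3) for $C_i$ and the continuity of $s_n$ give $y_i\in W_n$ for large $i$. Hence $y_i\to s(C)$, and so $s(C_i)\to s(C)$. $\square$

## 4. A compact set without sparse covers

Let $(m_j)_{j\ge1}$ be positive integers and let $(r_j)_{j\ge0}$ be positive real numbers.

**Definition 4.1.** A finite set $A\subset Q$ is *$j$-sparse* if every subset of $A$ whose points are at mutual distances greater than $r_j$ has at most $m_j$ elements. A *sparse cover* of a compact set $E\subset Q$ is a cover by relatively open sets $V_a$, indexed by a finite set $D\subseteq E$, such that

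(a) $\|t-a\|<r_0$ whenever $t\in V_a$;

(b) for all $t\in E$ and $j\ge1$, the set $A(t)=\{a\in D:t\in V_a\}$ is $j$-sparse.

**Theorem 4.2.** *There is an infinite compact set $E\subset Q$ with the following property. For every sequence $(m_j)$ there is a sequence $(r_j)$ for which $E$ has no sparse cover.*

If $m_j\to\infty$, a compact set of finite covering dimension $d$ has sparse covers for every $(r_j)$: any sufficiently fine cover of order $d+1$ will do. Thus $E$ has to be infinite-dimensional.

We write $KU(Z)$ for the Grothendieck ring of complex vector bundles on a compact space $Z$. For pointed $Z$, we write $\widetilde{KU}(Z)$ for the reduced group. A class *vanishes on* a space mapping to $Z$ if its pullback is zero. Besides homotopy invariance, exactness, and Bott periodicity, we use the following standard facts; see [2], and [3] for (K4).

(K1) $KU$ takes inverse limits of compact spaces to direct limits. Classes of rank zero are nilpotent.

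(K2) If closed sets $F_1,\dots,F_n$ cover $Z$ and $v_i$ vanishes on $F_i$ for each $i$, then $v_1\cdots v_n=0$.

(K3) Let $\xi$ be a complex line bundle on $Z$. The classes that vanish on its circle bundle are the multiples of $1-\xi$.

(K4) A $d$-sheeted covering $\pi:Z'\to Z$ has an additive direct image $\pi_*:KU(Z')\to KU(Z)$. It satisfies $\pi_*\pi^*v=v\,\pi_*1$, and $\pi_*1$ has rank $d$.

We also use Adams's theorem [1, Theorem 1.7] for the prime $3$.

(K5) For a suitable $n$, the Moore space $M=S^{2n-1}\cup_3e^{2n}$ admits a map $\Sigma^4M\to M$ that induces an isomorphism on $\widetilde{KU}$.

We take $M$ to be a compact polyhedron. The first lemma is an elementary instance of the nilpotence phenomena studied in [15].

**Lemma 4.3.** *Let $Z'\to Z$ be a covering of compact polyhedra with $c$ sheets, where $1\le c\le m$. Any product of $7^m$ classes in $KU(Z)$, each annihilated by $3$ and vanishing on $Z'$, is zero.*

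*Proof.* We first consider a principal $\mathbb Z/3$-covering $W'\to W$. Let $\xi=W'\times_{\mathbb Z/3}\mathbb C$ be the associated line bundle, so that $\xi^3=1$. Its circle bundle $W'\times_{\mathbb Z/3}S^1$ fibers over the circle $S^1/(\mathbb Z/3)$. Cover this circle by two closed arcs. The preimage of each arc is a product of $W'$ with an interval, on which the projection to $W$ factors through $W'$.

By (K2) and (K3), a product of two classes vanishing on $W'$ is a multiple of $1-\xi$. A product of six such classes is therefore a multiple of
$$(1-\xi)^3=3(\xi^2-\xi).$$
Consequently, a product of seven such classes, each annihilated by $3$, is zero.

In general, let $Z''\to Z$ be the principal covering, with group the symmetric group $S_c$, whose points are the orderings of the fibers of $Z'\to Z$. It factors through $Z'$. A Sylow $3$-subgroup $P$ of $S_c$ has a chain
$$\{1\}=P_0\lhd P_1\lhd\dots\lhd P_b=P$$
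with quotients $\mathbb Z/3$ and $b\le m$. Apply the first part successively to $Z''/P_{i-1}\to Z''/P_i$. We find that the given product $v$ vanishes on $Z''/P$.

The degree $d$ of $Z''/P\to Z$ is prime to $3$. By (K4) and (K1), $v(d+\nu)=0$ for a nilpotent class $\nu$. Hence $d^iv=0$ for some $i$. Since also $3v=0$, we obtain $v=0$. $\square$

**Lemma 4.4.** *There are a class $w\in\widetilde{KU}(M)$ and a map $\mu:M^3\to M$ such that $3w=0$, $\mu^*w=\pm\, w\times w\times w$, and the external power $w^{\times i}\in KU(M^i)$ is nonzero for every $i\geq 1$.*

*Proof.* Let $\kappa:M\to S^{2n}$ collapse the bottom cell, let $b$ generate $\widetilde{KU}(S^{2n})$, and put $w=\kappa^*b$. Then $w$ generates $\widetilde{KU}(M)\cong\mathbb Z/3$.

Composing $n$ even suspensions of the map in (K5), we obtain a map
$$S^{2n}\wedge S^{2n}\wedge M=\Sigma^{4n}M\longrightarrow M$$
that induces an isomorphism on $\widetilde{KU}$. It must pull $w$ back to $\pm\, b\wedge b\wedge w$. We obtain $\mu$ by composing it with $\kappa\wedge\kappa\wedge\mathrm{id}$ and with the quotient map $M^3\to M\wedge M\wedge M$.

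Let $Z$ be a pointed compact polyhedron. The cofibration $M\wedge Z\to S^{2n}\wedge Z\xrightarrow{\,3\,}S^{2n}\wedge Z$ shows that
$$w\wedge z=0\iff z\in3\,\widetilde{KU}(Z). \tag{4.1}$$
The stable homotopy groups of $M$ in degrees $2n-1$ and $2n$ are $\mathbb Z/3$ and $(\mathbb Z/2)\otimes(\mathbb Z/3)=0$. Hence the identity of $M$ has stable order $3$, and $3\,\widetilde{KU}(M\wedge Z)=0$. By (4.1) and induction, all smash powers of $w$ are nonzero. Finally, $\widetilde{KU}(M^{\wedge i})$ injects into $KU(M^i)$. $\square$

*Proof of Theorem 4.2.* We divide the proof into four steps.

*Step 1: the set $E$.* Let $\sigma$ range over the finite words in the letters $1,2,3$, including the empty word. Let $E$ be the compact metrizable space of all families $(z_\sigma)$ of points of $M$ such that
$$z_\sigma=\mu(z_{\sigma1},z_{\sigma2},z_{\sigma3})\qquad\text{for every }\sigma .$$
It is the inverse limit of $M\leftarrow M^3\leftarrow M^9\leftarrow\cdots$. Let $\pi_\sigma:E\to M$ be the coordinate maps. The pullback of $w$ to $M^{3^\ell}$ is $\pm w^{\times3^\ell}\ne0$. Hence, by (K1),
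$$\pi_\emptyset^*w\ne0\quad\text{in }KU(E). \tag{4.2}$$
This class has rank zero, so $E$ is infinite.

Embed $E$ in $Q$ and put $N_\rho=\{z\in Q:d(z,E)\le\rho\}$. Since $M$ is an absolute neighborhood retract, each $\pi_\sigma$ extends to a neighborhood of $E$. Fix such extensions, and put $u_\sigma=\pi_\sigma^*w$. Sufficiently close maps into $M$ are homotopic. Thus for each $\ell$ there is $\rho(\ell)>0$ such that the classes $u_\sigma$ with $|\sigma|\le\ell$ are defined on $N_{\rho(\ell)}$ and satisfy there
$$u_\sigma=\pm\, u_{\sigma1}u_{\sigma2}u_{\sigma3}\qquad(|\sigma|<\ell). \tag{4.3}$$
All these classes have rank zero and are annihilated by $3$.

*Step 2: the scales.* Given $(m_j)$, choose integers $0=\ell_0<\ell_1<\cdots$ such that
$$3^{\ell_j-\ell_{j-1}}\ge m_j^2\,7^{m_j}\qquad(j\ge1). \tag{4.4}$$
Choose positive numbers $\rho_j$, decreasing to zero, with $\rho_j\le\rho(\ell_{j+1})$. Set
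$$r_0=\rho_0/2,\qquad r_j=\rho_j/(2m_j)\quad(j\ge1).$$

Let $D\subseteq E$ be finite and nonempty. For $j\ge0$, let $\mathcal L_j$ be the simplicial complex of nonempty sets $A\subseteq D$ that have diameter at most $\rho_j$ and are $i$-sparse for every $i>j$. Let
$$\beta_j:|\mathcal L_j|\to N_{\rho_j}$$
be the map that is affine on simplices and sends each vertex $a$ to the point $a$.

*Step 3: $\beta_j^*u_\tau=0$ whenever $|\tau|=\ell_j$.* For large $j$ the complex $\mathcal L_j$ consists of isolated vertices, and the assertion is clear. We assume it for $j+1$ and prove it for $j$. Write $m=m_{j+1}$ and $r=r_{j+1}$.

For $A\in\mathcal L_j$, consider the graph on $A$ in which two points are adjacent if their distance is at most $r$. Let $\alpha(A)$ be the largest size of a set of pairwise nonadjacent points, and let $c(A)$ be the number of components. Then
$$1\le c(A)\le\alpha(A)\le m .$$
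In a shortest path, the vertices in even positions are pairwise nonadjacent. Hence every component has diameter at most $(2m-1)r<\rho_{j+1}$. Sparseness passes to subsets, so every component of $A$ belongs to $\mathcal L_{j+1}$.

Call $(\alpha(A),c(A))$ the *color* of $A$. There are at most $m^2$ colors. Suppose that $A\subseteq A'$ have the same color. A pairwise nonadjacent subset of $A$ of size $\alpha(A)$ cannot be enlarged in $A'$. So every point of $A'$ is within distance $r$ of $A$. The natural map from the components of $A$ to those of $A'$ is therefore onto. Since $c(A)=c(A')$, it is a bijection.

Identify $|\mathcal L_j|$ with its barycentric subdivision. The vertices are now the sets $A\in\mathcal L_j$, and the simplices are the chains under inclusion. For a color $\gamma$, let $Z_\gamma$ be the full subcomplex on the vertices of that color. Let $Z'_\gamma$ be the complex of chains of pairs $(A,B)$, where $A$ has color $\gamma$ and $B$ is a component of $A$. Pairs are ordered by inclusion in both entries. By the preceding paragraph, the simplicial map
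$$\pi:Z'_\gamma\to Z_\gamma,\qquad(A,B)\mapsto A,$$
is a covering whose number of sheets is the second entry of $\gamma$.

There is also a simplicial map $\psi$ from $Z'_\gamma$ to the barycentric subdivision of $\mathcal L_{j+1}$, given by $(A,B)\mapsto B$. Consider a simplex of $Z'_\gamma$ with largest vertex $(A,B)$. Both $\beta_j\pi$ and $\beta_{j+1}\psi$ map it into $\operatorname{conv}A\subseteq N_{\rho_j}$. The two maps are thus linearly homotopic in $N_{\rho_j}$. For $|\sigma|=\ell_{j+1}$, the induction hypothesis gives
$$\pi^*\beta_j^*u_\sigma=\psi^*\beta_{j+1}^*u_\sigma=0 .$$
By Lemma 4.3, any product of $7^m$ of the classes $\beta_j^*u_\sigma$ with $|\sigma|=\ell_{j+1}$ vanishes on $Z_\gamma$.

Let $F_\gamma$ be the set of points of $|\mathcal L_j|$ whose barycentric coordinates at the vertices of color $\gamma$ have sum at least $m^{-2}$. These closed sets cover $|\mathcal L_j|$, and $F_\gamma$ deformation retracts onto $Z_\gamma$. By (K2), any product of $m^27^m$ of the above classes is zero. If $|\tau|=\ell_j$, then by (4.3) and (4.4) the class $\beta_j^*u_\tau$ is, up to sign, a product of at least that many of them. This completes the induction.

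*Step 4: conclusion.* Suppose that $(V_a)_{a\in D}$ is a sparse cover of $E$. Every set $A(t)$ belongs to $\mathcal L_0$. A subordinate partition of unity therefore defines a continuous map $\phi:E\to|\mathcal L_0|$. By (a), $\|\beta_0\phi(t)-t\|<r_0$ for all $t\in E$. So $\beta_0\phi$ is homotopic in $N_{\rho_0}$ to the inclusion of $E$. By Step 3, the restriction of $u_\emptyset$ to $E$ equals $\phi^*\beta_0^*u_\emptyset=0$. This contradicts (4.2). $\square$

## 5. Cones without bounded base

We now construct a continuous family of convex sets. At a dense set of parameters in $E$, one direction of $K$ will be constrained only by the unit ball, so that all maximal points have norm one. On the other hand, a continuous selection that stays away from the origin will produce a sparse cover of $E$.

**Theorem 5.1.** *Let $X$ be a Banach space, and suppose that $K$ contains a normalized unconditional basic sequence with an upper estimate. Let $0<\varepsilon<1$. There is a continuous map $\Gamma:Q\to\mathcal C(X)$, whose values are symmetric subsets of $B_X$, with the following property. For every continuous selection $x$ of $\Gamma$ there are $t\in Q$ and $k\in K\cap S_X$ such that*
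$$\|x(t)\|<\varepsilon,\qquad x(t)+(1-\varepsilon)k\in\Gamma(t),\qquad\operatorname{Max}(\Gamma(t),K)\subseteq S_X .$$
*In particular, $t\mapsto\operatorname{Max}(\Gamma(t),K)$ has no continuous selection.*

*Proof.* Let $(k_n)$ be the given sequence, and let $Y$, $U$, $L$, and $p$ be as in section 2. Put $\eta=\varepsilon/4$, $\theta_0=1$, and
$$\theta_j=2^{-j}\eta/U,\qquad m_j=\big\lceil(UL/\theta_j)^{p/(p-1)}\big\rceil\qquad(j\ge1).$$
Let $E$ and $(r_j)$ be given by Theorem 4.2, and let $(a_n)$ be a dense sequence of distinct points of $E$. The function
$$\omega(\rho)=2U\sum_{j\ge0}\theta_j\min\{1,4\rho/r_j\}$$
tends to zero as $\rho\to0$.

Let $\mathcal G$ be the set of all maps $g:Q\to Y^*$ such that
$$\|g(s)-g(s')\|\le\omega(\|s-s'\|)\quad(s,s'\in Q),\qquad g(a_n)(k_n)=0\quad(n\in\mathbb N). \tag{5.1}$$
Define
$$\Gamma(t)=\{y\in B_Y:\ |g(t)(y)|\le\eta\ \text{ for all }g\in\mathcal G\}.$$
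This set is closed, convex, and symmetric, and it contains $0$. If $y\in\Gamma(s)$, then
$$\frac{\eta}{\eta+\omega(\|s-s'\|)}\,y\in\Gamma(s').$$
Hence $d_H(\Gamma(s),\Gamma(s'))\le\omega(\|s-s'\|)/\eta$, and $\Gamma$ is continuous.

By (5.1), if $y\in\Gamma(a_n)$ and $\|y+\lambda k_n\|\le1$, then $y+\lambda k_n\in\Gamma(a_n)$. In particular, $\operatorname{Max}(\Gamma(a_n),K)\subseteq S_X$. It is therefore enough to show that every continuous selection $x$ satisfies $\|x(a_n)\|<\varepsilon$ for some $n$.

Suppose not. By density, $\|x(t)\|\ge\varepsilon$ for all $t\in E$. The partial sum projections $P_N$ of the basis converge to the identity uniformly on the compact set $x(E)$. Fix $N$ such that $\|P_Nx(t)\|>\varepsilon/2$ on $E$. A partition of unity gives a continuous map $F:E\to B_{Y^*}$ with
$$F(t)(P_Nx(t))>\varepsilon/2\qquad(t\in E). \tag{5.2}$$

Choose $J\geq 1$ such that $m_j\ge N$ for all $j>J$. For $n\le N$ and $1\le j\le J$, put
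$$I(n,j)=\{i\le N:\|a_i-a_n\|\le r_j/2\},$$
and define the relatively open sets
$$V_{a_n}=\big\{t\in E:\ \|t-a_n\|<r_0\ \text{ and }\ \|F(t)_{I(n,j)}\|>\theta_j\ \text{ for }j=1,\dots,J\big\}.$$
If $\|a_n-a_{n'}\|>r_j$, then $I(n,j)$ and $I(n',j)$ are disjoint. By Lemma 2.4, the set $\{a_n:t\in V_{a_n}\}$ is $j$-sparse for $j\le J$. It is trivially $j$-sparse for $j>J$. By Theorem 4.2, the sets $V_{a_1},\dots,V_{a_N}$ cannot cover $E$.

Fix $t\in E$ outside their union, and write $f=F(t)$. To each $n\le N$ we can assign an index $j(n)\in\{0,\dots,J\}$ such that
$$\|t-a_n\|\ge r_0\ \text{ if }j(n)=0,\qquad\|f_{I(n,j(n))}\|\le\theta_{j(n)}\ \text{ if }j(n)\ge1. \tag{5.3}$$
For $s\in Q$, define $h(s)=(h_n(s))\in\ell^\infty$ by $h_n(s)=0$ for $n>N$ and
$$h_n(s)=\max\{0,\ 1-4\|s-a_n\|/r_{j(n)}\}\qquad(n\le N).$$
Put $I_j(s)=\{n\le N:j(n)=j,\ h_n(s)>0\}$.

We claim that
$$\|bf\|\le U\theta_j\|b\|_\infty\qquad\text{whenever }b\in\ell^\infty\text{ is supported in }I_j(s). \tag{5.4}$$
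For $j=0$ this holds because $\|f\|\le1=\theta_0$. Let $j\ge1$ and $n\in I_j(s)$. All the points $a_i$ with $i\in I_j(s)$ lie within $r_j/4$ of $s$, so $I_j(s)\subseteq I(n,j)$. Hence $bf=b\,f_{I(n,j)}$, and (5.4) follows from (5.3).

Now define
$$g(s)=f\circ P_N-h(s)f\qquad(s\in Q).$$
We check that $g\in\mathcal G$. Since $h_n(a_n)=1$ for $n\le N$, we have $g(a_n)(k_n)=0$ for every $n$. Next, fix $j$ and consider the coordinates of $h(s)-h(s')$ with $j(n)=j$. They are bounded in absolute value by $\min\{1,4\|s-s'\|/r_j\}$, and they vanish outside $I_j(s)\cup I_j(s')$. Apply (5.4) on $I_j(s)$ and on $I_j(s')\setminus I_j(s)$, and sum over $j$. This gives $\|g(s)-g(s')\|\le\omega(\|s-s'\|)$, as required.

Finally, $I_0(t)=\emptyset$ by (5.3). Thus (5.4) yields
$$\|h(t)f\|\le U\sum_{j\ge1}\theta_j=\eta .$$
Together with (5.2) and $\|x(t)\|\le1$, this gives
$$g(t)(x(t))>\varepsilon/2-\eta=\eta,$$
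which contradicts $x(t)\in\Gamma(t)$. $\square$

In superreflexive spaces the obstruction can be placed near any given convex set.

**Theorem 5.2.** *Let $X$ be superreflexive, and suppose that $K$ contains an unconditional basic sequence. For every nonempty open set $\mathcal O\subseteq\mathcal C(X)$ there is a continuous map $\Lambda:Q\to\mathcal O$ such that $t\mapsto\operatorname{Max}(\Lambda(t),K)$ has no continuous selection.*

*Proof.* The statement does not depend on the choice of an equivalent norm, so by Enflo's renorming theorem we may assume that $X$ is uniformly convex. Let $\Gamma$ be given by Theorem 5.1 with $\varepsilon=1/2$. Fix $C_0\in\mathcal O$ and $R>\sup_{y\in C_0}\|y\|$. For $\gamma>0$, put
$$C_1=\{y\in X:\ d(y,C_0)+\gamma\|y\|^2\le\gamma R^2\},\qquad\Lambda(t)=C_1+\gamma\Gamma(t).$$
Then $C_0\subseteq C_1\subseteq RB_X$ and $d_H(C_0,C_1)\le\gamma R^2$. The sets $\Lambda(t)$ are weakly compact and convex, and they depend continuously on $t$. We fix $\gamma$ so small that they all belong to $\mathcal O$.

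The function defining $C_1$ is Lipschitz and uniformly convex on bounded sets. Hence for every $\alpha>0$ there is $\beta>0$ such that
$$\tfrac12(c+c')+\beta B_X\subseteq C_1\qquad\text{whenever }c,c'\in C_1\text{ and }\|c-c'\|\ge\alpha. \tag{5.5}$$

Suppose that $z$ is a continuous selection of $t\mapsto\operatorname{Max}(\Lambda(t),K)$. For each $t$ choose a decomposition
$$z(t)=c(t)+\gamma x(t),\qquad c(t)\in C_1,\quad x(t)\in\Gamma(t).$$
Then $x(t)\in\operatorname{Max}(\Gamma(t),K)$, since otherwise $z(t)$ would not be maximal.

We show that $c$ is continuous. If it is not, there are $t_i\to t$ and $\alpha>0$ with $\|c(t_i)-c(t)\|\ge\alpha$. Choose $x_i\in\Gamma(t)$ with $\|x_i-x(t_i)\|\to0$. The points
$$\tfrac12\big(c(t_i)+c(t)\big)+\tfrac\gamma2\big(x_i+x(t)\big)$$
converge to $z(t)$. By (5.5), each of them is the center of a ball of radius $\beta$ contained in $\Lambda(t)$. So $z(t)$ is an interior point of $\Lambda(t)$, which is impossible for a maximal point.

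Thus $c$ is continuous, and so is $x$. This contradicts Theorem 5.1. $\square$

## 6. Continuous choice of maximal points

We can now prove the main result. Let $\mathcal C_1(X)$ denote the family of members of $\mathcal C(X)$ that are contained in $B_X$. In a reflexive space, $\operatorname{Max}(C,K)$ is nonempty for every $C\in\mathcal C(X)$, by weak compactness and Zorn's lemma.

**Theorem 6.1.** *Let $X$ be superreflexive, and assume that every normalized weakly null sequence in $K$ has an unconditional basic subsequence. Then the following statements are equivalent.*

(i) *$K$ has a bounded base.*

(ii) *There is a continuous map $s:\mathcal C(X)\to X$ with $s(C)\in\operatorname{StMax}(C,K)$ for all $C$.*

(iii) *There is a continuous map $s:\mathcal C(X)\to X$ with $s(C)\in\operatorname{Max}(C,K)$ for all $C$.*

(iv) *There are a nonempty open set $\mathcal O\subseteq\mathcal C(X)$ and a continuous map $s:\mathcal O\to X$ with $s(C)\in\operatorname{Max}(C,K)$ for all $C\in\mathcal O$.*

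(v) *There are $\theta<1$ and a continuous map $s:\mathcal C_1(X)\to X$ such that $s(C)\in C$ and $d(s(C),\operatorname{Max}(C,K))\le\theta$ for all $C\in\mathcal C_1(X)$.*

*The assumptions hold for every cone $K$ if $X$ is a Hilbert space, a space $L^p(\mu)$ with $1<p<\infty$, a superreflexive space with an unconditional basis, or a closed subspace of one of these.*

*Proof.* Theorem 3.1 gives (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iii), (iii)$\Rightarrow$(iv), and (iii)$\Rightarrow$(v) are immediate.

Suppose that (i) fails. By Lemma 2.2 and the assumption, $K$ contains a normalized unconditional basic sequence. This sequence has an upper estimate because $X$ is superreflexive. Theorem 5.2 shows that (iv) fails.

Now let $s:\mathcal C_1(X)\to X$ be continuous with $s(C)\in C$, and let $0<\varepsilon<1$. Apply Theorem 5.1 to the selection $s\circ\Gamma$. We obtain a set $C=\Gamma(t)$ with $\|s(C)\|<\varepsilon$ and $\operatorname{Max}(C,K)\subseteq S_X$. Hence $d(s(C),\operatorname{Max}(C,K))>1-\varepsilon$, and (v) fails.

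For the last assertion, recall the Bessaga–Pełczyński selection principle: in a space with an unconditional basis, every normalized weakly null sequence has an unconditional basic subsequence. Every separable subspace of a Hilbert space embeds in $\ell^2$. Every separable subspace of $L^p(\mu)$ embeds in $L^p[0,1]$, where the Haar basis is unconditional for $1<p<\infty$ [14]. $\square$

In particular, under the assumptions of Theorem 6.1, if $K$ has no bounded base, then every map $s$ on $\mathcal C(X)$ with $s(C)\in\operatorname{Max}(C,K)$ is discontinuous at each point of a dense set. In Hilbert space we can also compute the best possible error of a continuous rule.

**Corollary 6.2.** *Let $X$ be a Hilbert space. Then*
$$\min_s\ \sup_{C\in\mathcal C_1(X)}d\big(s(C),\operatorname{Max}(C,K)\big)=\begin{cases}0&\text{if }K\text{ has a bounded base},\\ 1&\text{otherwise},\end{cases}$$
*where $s$ ranges over the continuous maps on $\mathcal C_1(X)$ with $s(C)\in C$.*

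*Proof.* By Theorem 6.1, it remains to exhibit a rule with error at most $1$. Let $z(C)$ be the Chebyshev center of $C$, that is, the minimizer of the strongly convex function
$$R_C(z)=\sup_{y\in C}\|z-y\|^2 .$$
Projecting onto $C$ does not increase $R_C$, so $z(C)\in C$. We have
$$R_C(z)\ge R_C(z(C))+\|z-z(C)\|^2,\qquad |R_C-R_{C'}|\le4d_H(C,C')\ \text{ on }B_X .$$
Hence $\|z(C)-z(C')\|^2\le4d_H(C,C')$, and $z$ is continuous. Finally, $R_C(z(C))\le R_C(0)\le1$, so every point of $C$ is within distance $1$ of $z(C)$. $\square$

*Example 6.3.* Let $X=L^p(\mu)$ be infinite-dimensional, with $1\le p\le\infty$, and let $K$ be the cone of nonnegative functions. A continuous choice of maximal points on $\mathcal C(X)$ exists if and only if $p=1$. For $p=1$ the integral satisfies (2.1), and Theorem 3.1 applies. For $p>1$, a normalized sequence of disjoint nonnegative functions is equivalent to the unit vector basis of $\ell^p$, or of $c_0$ if $p=\infty$, and Theorem 5.1 applies. Thus the orthants of $\ell^1$ and $\ell^2$, which are contrasted in [6, Examples 4.5 and 4.6], lie on opposite sides of the characterization.

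*Example 6.4.* Every infinite-dimensional Banach lattice contains a normalized disjoint positive sequence, and such a sequence is unconditional. By Theorems 5.1 and 5.2, statements (ii)–(v) of Theorem 6.1 all fail for the positive cone of every infinite-dimensional superreflexive Banach lattice.

*Remark 6.5.* The proof of necessity uses unconditionality in (5.4) and the upper estimate in Lemma 2.4. We do not know whether Theorem 6.1 holds for every cone in every superreflexive space, and we claim no characterization in general Banach spaces.
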